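# Tucker Decomposition Network: Exact Expressive Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Pan and Ng showed that almost every Tucker tensor of order $N$ with a $J\times\cdots\times J$ core has CP rank at least $J^{\lfloor N/2\rfloor}$. We determine the optimal bound. For all $J\ge2$ and $N\ge3$ except $J=N=3$, it is
$$\left\lceil \frac{J^N}{N(J-1)+1}\right\rceil,$$
and this number is the complex CP rank almost everywhere. The analogous formula holds for unequal sizes $J_i$ whenever $\prod J_i\ge 6\,(1+\sum(J_i-1))^3$. Both results follow from a proof of the Abo–Ottaviani–Peterson conjecture on secant varieties of Segre varieties for these formats.

## 1 Introduction

One way to compare two neural architectures is to ask how wide one must be to reproduce the other. For networks with product pooling, this is a question about tensor rank. Cohen et al. [9] identified shallow networks with CP decompositions and proved that they need exponential width to reproduce hierarchical networks. Khrulkov et al. [11] treated tensor trains. Liu, Pan and Ng [13] treated Tucker networks, bounding the CP rank below by the largest rank of a matricization of the core.

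For a core of size $J_1\times\cdots\times J_N$, write
$$P=\prod_i J_i,\qquad L=1+\sum_i(J_i-1).$$
Matricization never gives more than $\sqrt P$. The classical parameter count already gives $\lceil P/L\rceil$, so the real question is whether that count is exact. Abo, Ottaviani and Peterson [2] conjectured that all the relevant secant varieties have the dimension predicted by counting, outside an explicit list of exceptions.

For equal sizes, the conjecture was proved by Lickteig [12] for $N=3$ and by Catalisano et al. [7] for $J=2$. For general $J$ and $N$, the closest result is [2, Section 5], which places the generic rank between $\lceil P/L\rceil$ and $J\lceil P/(JL)\rceil$. For arbitrary sizes, Blomenhofer and Casarotti [5] placed it between $P/L$ and $P/L+L$. Abo et al. [1] closed the corresponding gap for Segre–Veronese varieties of degree at least three in every factor. Ordinary tensors have degree one, and to our knowledge the gap has remained open for them.

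We close it for all equal sizes and for all formats with $P\ge6L^3$. The splitting method of [2, 6] distributes tangent spaces among the layers of a tensor, and it fails when some layers are overfull while others have room. Our new tool is a degeneration that moves individual tangent directions from the former to the latter. It draws on two earlier ideas: spreading a remainder over many points, from the differential Horace method [4], and rescaling coordinates by weights, from Draisma's tropical method [10].

Section 2 fixes notation and states the results we quote. Section 3 gives the theorems, Section 4 compares them with earlier bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Tensor Decomposition

A *format* is a tuple $\mathbf J=(J_1,\dots,J_N)$, with space $V_{\mathbf J}=\mathbb C^{J_1}\otimes\cdots\otimes\mathbb C^{J_N}$. We write $J^{\times N}$ for $(J,\dots,J)$.

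**CP decomposition.** The CP rank of a tensor is the least number of rank-one tensors $x_1\otimes\cdots\otimes x_N$ that sum to it. For a real tensor, the real CP rank is at least the complex one.

**Tucker decomposition.** For a core $\mathcal G\in\mathbb R^{J_1\times\cdots\times J_N}$ and matrices $\mathbf U^{(i)}\in\mathbb R^{M\times J_i}$, the Tucker tensor is
$$\mathcal A=\mathcal G\times_1\mathbf U^{(1)}\times_2\cdots\times_N\mathbf U^{(N)}.\tag{1}$$

### 2.1 Secant Varieties

The *tangent space* at $x=x_1\otimes\cdots\otimes x_N\ne0$ is
$$T_x=\sum_i x_1\otimes\cdots\otimes\mathbb C^{J_i}\otimes\cdots\otimes x_N .$$
It has dimension $L$. We call its last summand a *fibre*. "General" means outside a proper algebraic subset, and subspaces are *independent* if their sum is direct.

Let $h_{\mathbf J}(s)$ be the dimension of the sum of $s$ general tangent spaces. By Terracini's lemma, it equals the dimension of the secant variety $\sigma_s$, the closure of the set of tensors of complex rank at most $s$. We say that $\mathbf J$ is

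- *$s$-independent* if $h_{\mathbf J}(s)=sL$;
- *$s$-spanning* if $h_{\mathbf J}(s)=P$;
- *regular at $s$* if $h_{\mathbf J}(s)=\min(sL,P)$.

The *generic rank* is the least spanning $s$. Regularity at the *critical values* $\lfloor P/L\rfloor$ and $\lceil P/L\rceil$ implies regularity at every $s$.

We quote the following results.

**(K1)** For matrices, $h_{(a,b)}(s)=s(a+b-s)$ when $s\le\min(a,b)$. The format $(J,J,2)$ is $J$-spanning, because a general matrix pencil is diagonalizable.

**(K2)** [7, 12, 15] The formats $J^{\times3}$ and $2^{\times N}$ ($N\ge3$) are regular at every $s$, except $3^{\times3}$ at $4$ and $2^{\times4}$ at $3$. The generic rank of $3^{\times3}$ is $5$.

**(K3)** The following formats are $s$-independent:

- $3^{\times5},\ 3^{\times6},\ 5^{\times4},\ 6^{\times4}$, for $s=22,\ 56,\ 36,\ 61$ respectively;
- $(5,5,3),\ (6,6,4),\ (9,9,7)$, for $s=6,\ 8,\ 23$ respectively;
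- $(J,J,J-1)$, for $7\le J\le13$ and $s<J^2/3$.

These are instances of [8, Theorem 1.1], which was proved by computer in exact arithmetic. That theorem gives generic uniqueness of the decomposition, and hence $s$-independence, for $P\le15000$ and $s<P/L$. None of its listed exceptions occurs above.

## 3 Tucker Network

Given linearly independent representation functions $f_1,\dots,f_M$, a tensor $\mathcal A$ defines the score
$$F(\mathbf x_1,\dots,\mathbf x_N)=\sum_{d_1,\dots,d_N}\mathcal A_{d_1,\dots,d_N}\prod_i f_{d_i}(\mathbf x_i).$$
A Tucker network [13] stores $\mathcal A$ in the form (1). The least width of a shallow network with the same score is the CP rank of $\mathcal A$.

**Theorem 1.** *Let $N\ge3$ and $2\le J_i\le M$. Suppose that all $J_i$ are equal or that $P\ge6L^3$. Put $R=\lceil P/L\rceil$, except that $R=5$ for $3^{\times3}$.*

1. *For almost all real parameters in (1), the complex CP rank of $\mathcal A$ is exactly $R$. Its real CP rank is at least $R$, and it is not a limit of tensors of rank less than $R$.*
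2. *The real CP rank equals $R$ on a nonempty open set of parameters. Hence no larger lower bound holds almost everywhere.*

The theorem also applies to $Y\ge2$ classes that share their hidden units. Stacking the $Y$ cores gives the format $(\mathbf J,Y)$. The optimal bound on the shallow width is then $\lceil YP/(L+Y-1)\rceil$, provided $YP\ge6(L+Y-1)^3$.

### 3.1 Connection with Segre Varieties

Theorem 1 follows from a statement about every secant variety.

**Theorem 2.** *Let $N\ge3$ and let all sizes be at least $2$.*

1. *Every format with $P\ge6L^3$ is regular at every $s$.*
2. *The format $J^{\times N}$ is regular at every $s$, except for $(J,N,s)=(2,4,3)$ and $(3,3,4)$.*

For fixed $M$, part 1 covers all cores with $2\le J_i\le M$ once $2^N\ge6(NM)^3$. Its proof uses neither (K2) nor (K3).

## 4 Numerical Comparison

The table evaluates the general bounds on the almost-everywhere complex CP rank.

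| $J$ | $N$ | Lower bound of [13] | Range from [2] | Theorem 1 |
|---|---|---|---|---|
| 9 | 4 | 81 | 199–207 | 199 |
| 5 | 5 | 25 | 149–150 | 149 |
| 10 | 6 | 1000 | 18182–18190 | 18182 |
| 4 | 8 | 256 | 2622–2624 | 2622 |

## 5 Conclusion

We determined the optimal almost-everywhere lower bound on the width of a shallow network that reproduces a Tucker network, for equal core sizes and for $P\ge6L^3$. The conjecture of [2] is not settled here for unequal sizes with $P<6L^3$, which includes unequal formats of order three. We also do not exclude real ranks above $R$ on other open sets of parameters.

## References

1. H. Abo, M. C. Brambilla, F. Galuppi, A. Oneto. Non-defectivity of Segre–Veronese varieties. arXiv:2406.20057.
2. H. Abo, G. Ottaviani, C. Peterson. Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361 (2009).
3. B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.* 392 (1988).
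4. J. Alexander, A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4 (1995).
5. A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.
6. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
7. M. V. Catalisano, A. V. Geramita, A. Gimigliano. Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. arXiv:0809.1701.
8. L. Chiantini, G. Ottaviani, N. Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. arXiv:1403.4157.
9. N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. arXiv:1509.05009.
10. J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212 (2008).
11. V. Khrulkov, A. Novikov, I. Oseledets. Expressive power of recurrent neural networks. arXiv:1711.00811.
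12. T. Lickteig. Typical tensorial rank. *Linear Algebra Appl.* 69 (1985).
13. Y. Liu, J. Pan, M. Ng. Tucker decomposition network: expressive power and comparison. arXiv:1905.09635.
14. G. Nenashev. A note on Fröberg's conjecture for forms of equal degrees. *C. R. Math.* 355 (2017).
15. V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra Appl.* 52/53 (1983).

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We assume Theorem 2, which is proved below. Almost everywhere, every $\mathbf U^{(i)}$ has a left inverse. Then $\mathcal A$ and $\mathcal G$ are obtained from each other by linear maps on the modes. So they have the same real and complex ranks, and one is a limit of tensors of rank less than $R$ exactly when the other is.

By Theorem 2 and (K2), the generic rank of $\mathbf J$ is $R$. The tensors of complex rank at most $R$ form a dense constructible set, and $\sigma_{R-1}$ is a proper algebraic subset. The real zeros of a nonzero polynomial have measure zero, so part 1 follows.

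The Jacobian of the map that sums $R$ rank-one tensors has a $P\times P$ minor that is a nonzero polynomial. This minor is nonzero at some real point, so the image of the real map contains an open set. Removing $\sigma_{R-1}$ gives part 2. ∎

### A.2 Proof of Theorem 2

We first prove six lemmas. All parameter spaces below are irreducible, and matrix rank is lower semicontinuous. A lower bound on the dimension of a general sum of subspaces may therefore be checked at special parameters. Finitely many such bounds may be checked at different special parameters.

**Lemma 1.**

1. *Let $S\subseteq V_{\mathbf J}$ be a subspace, and let $V'$ be a tensor product of subspaces of the modes. Adding $y$ general rank-one tensors of $V'$ to $S$ gives dimension $\min(\dim S+y,\ \dim(S+V'))$.*
2. *Independent tangent spaces remain independent when the modes are enlarged.*

*Proof.* Part 1 holds because rank-one tensors span $V'$. For part 2, adjoining a vector $w$ to the last mode adds the vector $x'\otimes w$ to $T_{x'\otimes x_N}$. The tensors $x'$ are independent because the corresponding fibres are. The other modes are treated in the same way. ∎

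The next lemma is the stationarity argument of [3, 5, 14], with fibres allowed.

**Lemma 2.** *Consider a format with $L\ge2$.*

1. *If $iL+jJ_N+\binom L2\le P$, then $i$ general tangent spaces and $j$ general fibres are independent.*
2. *The generic rank is less than $P/L+(L+1)/2$.*
3. *If $l+1$ is less than the generic rank, then $h(l+1)-h(l)\ge2$.*

*Proof.* Let $S_l(\xi)$ be the sum of $j$ fibres and $l$ tangent spaces at a general tuple of points $\xi$. Put $a_l=\dim(S_l(\xi)\cap T_y)$ for general $y$. This sequence is nondecreasing, and $a_l=L$ exactly when $S_l=V_{\mathbf J}$.

Suppose $a_l=a_{l+1}>0$. Replace one point of $\xi$ by a new general point $x$, obtaining $\xi'$. Then $S_l(\xi')\subseteq S_l(\xi)+T_x$, so
$$S_l(\xi')\cap T_y\subseteq(S_l(\xi)+T_x)\cap T_y=S_l(\xi)\cap T_y.$$
The two ends have the same dimension and are therefore equal. Replacing all the points in turn shows that some fixed nonzero vector lies in $S_l(\xi')$ for general $\xi'$. The vectors with this property form a subspace invariant under $\prod_i GL(J_i)$, which acts irreducibly. Hence $S_l=V_{\mathbf J}$. Thus, once $a_l$ is positive, it increases strictly until it reaches $L$.

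In part 1, the fibres are independent because $j\le P/J_N$. If $a_l>0$ for some $l<i$, then
$$P\le\dim S_l+\tbinom L2<iL+jJ_N+\tbinom L2,$$
a contradiction.

Now take $j=0$, so that $h(l+1)-h(l)=L-a_l$. If $i$ is not spanning, then $P>h(i)\ge iL-\binom L2$, which gives part 2. In part 3, either $a_l=0$ or $a_l<a_{l+1}<L$. ∎

**Layers.** Write $\mathbf J=(\mathbf B,p,m)$, and put $V=V_{\mathbf B}$, $D=\dim V$ and $U=\mathbb C^p$. Let $d+1$ be the dimension of a tangent space of $\mathbf B$, and set
$$n=d+p-1,\qquad k=\lfloor pD/L\rfloor .$$
Then $L=n+m$ and $P=pmD$. Each critical value has the form $s=mk+r$ with $0\le r\le m$. Define $e$ by
$$pD=kn+mk+r+e.\tag{2}$$
Call $s$ *mixed* if $0<r<m$ and $0<e<n$.

A basis $w_1,\dots,w_m$ of $\mathbb C^m$ divides $V_{\mathbf J}$ into *layers* $V\otimes U\otimes w_a$. For rank-one $v\in V\otimes U$,
$$T_{v\otimes w_b}=(T_v\otimes w_b)\oplus\bigoplus_{a\ne b}\mathbb C\,v\otimes w_a.\tag{3}$$
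Give each of the $s$ points a *home* layer, so that $r$ *heavy* layers have $k+1$ points each and $m-r$ *light* layers have $k$ points each. The *load* of a layer is the sum of the dimensions of the subspaces it receives. Under (3), heavy layers have load $pD+n-e$ and light layers have load $pD-e$.

**Lemma 3** (the splitting method of [2, 6]). *Suppose $s$ is not mixed. If $(\mathbf B,p)$ is regular at $k$, and also at $k+1$ when $r>0$, then $\mathbf J$ is regular at $s$.*

*Proof.* By (3) and Lemma 1, the span in each layer has dimension $\min(\text{load},pD)$. Since $s$ is not mixed, the loads are all at most $pD$ or all at least $pD$. They sum to $sL$. ∎

**Transfers.** Let $s$ be mixed, and fix $U=U_0\oplus U_1$ with $0<q=\dim U_1<p$. Each point has its own general parameters: a rank-one $x\in V$ and vectors $u_0\in U_0$, $u_1\in U_1$. Put
$$u=u_0+u_1,\qquad T^0_{x\otimes u_0}=T_x\otimes u_0+x\otimes U_0,$$
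so that $T_{x\otimes u_0}=T^0_{x\otimes u_0}\oplus(x\otimes U_1)$.

Declare each point *plain*, *free* or *transfer*. A transfer point has a heavy home and a light *target*. Assign subspaces of $V\otimes U$ to the layers as follows, where a vector stands for the line it spans.

| Type | Home layer | Other heavy layers | Other light layers |
|---|---|---|---|
| plain | $T_{x\otimes u_0}$ | $x\otimes u_0$ | $x\otimes u_0$ |
| free, heavy home | $T_{x\otimes u}$ | $x\otimes u$ | $x\otimes u_1$ |
| free, light home | $T_{x\otimes u}$ | $x\otimes u_0$ | $x\otimes u$ |
| transfer | $T^0_{x\otimes u_0}$ | $x\otimes u_0$ | $x\otimes(\mathbb Cu_0+U_1)$ in the target, $x\otimes u_0$ in the rest |

Each transfer point moves $q$ units of load from its home to its target. The *frame* of a layer is its list of subspaces with the entries $x\otimes u_0$ and $x\otimes u$ omitted. Let $z$ be the number of entries $x\otimes u$ in that layer.

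**Lemma 4.** *The format $\mathbf J$ is regular at $s$ if the following hold:*

1. *the loads are all at most $pD$ or all at least $pD$;*
2. *each frame is independent;*
3. *the span of each frame projects onto a subspace of codimension at most $z$ in $V\otimes U_1$.*

*Proof.* Let $g_\varepsilon$ multiply $V\otimes U_1\otimes w_c$ by $\varepsilon^{-2}$ for each light $c$, and fix the other blocks $V\otimes U_i\otimes w_a$. We choose points so that the images of their tangent spaces under $g_\varepsilon$ tend, as $\varepsilon\to0$, to the rows of the table. Let $b$ be the home of a point.

- For a plain point, take $x\otimes u_0\otimes w_b$. Its tangent space is invariant under $g_\varepsilon$.
- For a free point with heavy home, take $x\otimes u\otimes w_b$. In each light layer its line becomes that of $x\otimes(\varepsilon^2u_0+u_1)$.
- For a free point with light home, take $x\otimes(u_0+\varepsilon^2u_1)\otimes w_b$. In light layers, $g_\varepsilon$ acts through $GL(U)$ and turns the middle factor into $u$. In heavy layers, that factor tends to $u_0$.
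- For a transfer point with target $c$, take $x\otimes u_0\otimes(w_b+\varepsilon w_c)$. The image of its tangent space is
$$T^0_{x\otimes u_0}\otimes(w_b+\varepsilon w_c)\ \oplus\ x\otimes U_1\otimes(\varepsilon w_b+w_c)\ \oplus\ \bigoplus_{a\ne b}\mathbb C\,x\otimes u_0\otimes w_a .$$

In each case the limit is the stated row. Since $g_\varepsilon$ is invertible, $h_{\mathbf J}(s)$ is at least the sum of the dimensions spanned in the layers.

Fix a layer, and let $S$ be the span of its frame. Add first the lines $x\otimes u_0$, say $y$ of them, and then the $z$ lines $x\otimes u$. Different entries come from different points, so Lemma 1 gives the dimension
$$\min\bigl(pD,\ \dim S+y+z,\ \dim(S+V\otimes U_0)+z\bigr).$$
The second term is the load by condition 2, and the third is at least $pD$ by condition 3. Condition 1 finishes the proof. ∎

**Lemma 5.** *Let $s$ be mixed. Put $\theta=\min(r(n-e),(m-r)e)$ and $t=\lceil\theta/r\rceil$, so that $1\le t\le n-e$. Then $\mathbf J$ is regular at $s$ if there are integers $0\le j\le\rho$ such that:*

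- *(a) $\rho+t\le k+1$;*
- *(b) $h_{\mathbf B}(\rho)+(k+1-\rho-t)+(r-1)\rho\ge D$;*
- *(c) $\mathbf B$ is $j$-independent and $dj+k+e+r\rho\le D$;*
- *(d) in the format $(\mathbf B,p-1)$, $k+1-j$ general tangent spaces and $j$ general fibres are independent.*

*Proof.* Take $q=1$ and use $\theta$ transfer points, spread as evenly as possible over homes and over targets. Each heavy layer sends at most $t$, and each light layer receives at most $e$. If $\theta=r(n-e)$, the heavy loads equal $pD$ and the light loads are at most $pD$. Otherwise the light loads equal $pD$ and the heavy loads are at least $pD$. So condition 1 of Lemma 4 holds.

In each layer make $\rho$ of the remaining points free and the rest plain, as (a) allows. Under projection to $V\otimes U_1\cong V$, a free home point gives $T_x$ and a plain home point gives $x$.

A heavy layer has at least $k+1-\rho-t$ plain points and has $z=(r-1)\rho$, so (b) gives condition 3. A light frame projects onto a space containing $\rho$ general tangent spaces and $k-\rho+r\rho$ general rank-one tensors. By (b), these span $V$.

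For condition 2, specialize $j$ of the free home points to $u\in U_1$, and the others to $u\in U_0$. Since $T_{x\otimes u_1}=(T_x\otimes u_1)\oplus(x\otimes U_0)$, the frame splits into two parts.

- In $V\otimes U_1$ there are $j$ tangent spaces of $\mathbf B$ and at most $k-j+e+r\rho$ general rank-one tensors. They are independent by (c).
- In $V\otimes U_0$, a heavy frame gives exactly the configuration in (d). A light frame gives that configuration with one tangent space, of dimension $n$, replaced by at most $e<n$ general rank-one tensors. Both are independent. ∎

From now on, $\rho_0$ denotes the generic rank of $\mathbf B$. Note that $D\le(d+1)\rho_0$.

**Lemma 6.** *Let $s$ be mixed. Suppose that $\mathbf B$ has at least two modes, all of size at least $p\ge m$, and that*
$$d\ge7,\qquad \rho_0+n-e\le k+1,\qquad D-k\ge n+3m-4 .$$
*Then $\rho=\min(\rho_0,\lfloor(D-k-e)/r\rfloor)$ satisfies (a) and (b). With this $\rho$, condition (c) holds for $j=0$, and every $j$ satisfying (c) is at most $\rho$.*

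*Proof.* Condition (a) is immediate, and so is (c) for $j=0$. If $\rho=\rho_0$, then (b) holds because $h_{\mathbf B}(\rho)=D$, and $j$-independence forces $j\le\rho_0$.

Suppose $\rho<\rho_0$. Then $\rho\ge3$ and $r\rho\ge D-k-e-r+1$. Thus (c) forces $dj<r\le d$, so $j=0$. The left side of (b) is at least
$$D+h_{\mathbf B}(\rho)-2\rho-(n+r-2).$$
The size assumptions give $L\le2d+1$, so $n+r-2\le L-3\le2d-2$. It remains to show $h_{\mathbf B}(\rho)-2\rho\ge2d-2$.

By Lemma 2, $h_{\mathbf B}(l)-2l$ is nondecreasing for $l\le\rho$. If $\mathbf B$ has two modes, (K1) gives $h_{\mathbf B}(3)-6=3d-9\ge2d-2$. If it has more, two coordinate tensors that differ in every mode have independent tangent spaces, so $h_{\mathbf B}(2)-4=2d-2$. ∎

**Proof of Theorem 2, part 1.** Since $6L^3\le P\le L^N$, we have $N\ge4$. Since $P\le2^{L-1}$, we have $L\ge16$. Let $m\le p$ be the two smallest sizes. Then $2p\le L\le2d+1$, so $d\ge8$.

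We have $k+1>pD/L$, and Lemma 2 gives $\rho_0<D/(d+1)+n$. Also $p(d+1)-L\ge(p-1)(d-1)$. Therefore
$$\begin{aligned}(m-1)(k+1-\rho_0)&>\frac{(m-1)(p-1)}{mp}\cdot\frac{d-1}{d+1}\cdot\frac PL-(m-1)n\\ &\ge L^2-(m-1)n\ \ge\ n^2+n .\end{aligned}\tag{4}$$
In particular,
$$pD\ge k(n+1)+(m-1)k\ge(k+1)(n+1)+\tbinom{n+1}2 .$$
By Lemma 2, $(\mathbf B,p)$ is $(k+1)$-independent. So Lemma 3 handles every $s$ that is not mixed.

Let $s$ be mixed. By (4), $k+1-\rho_0\ge n$. Also $D-k\ge D/2\ge3L$. Hence Lemma 6 applies. With its $\rho$, set
$$E=k+e+r\rho+\tbinom{d+1}2,\qquad j=\max\bigl(0,\lfloor(D-E)/d\rfloor\bigr).$$
If $j>0$, the inequality in (c) holds by definition. Moreover $D\le(d+1)\rho_0\le(d+1)k$ gives $j\le k$, so $(d+1)j+\binom{d+1}2\le D$. By Lemma 2, $\mathbf B$ is $j$-independent. Thus (c) holds whether or not $j=0$.

Using $dj>D-E-d$, then (2) and (4), we get
$$\begin{aligned}&(k+1-j)n+j(p-1)+\tbinom n2-(p-1)D\\ &\qquad<n+d+\tbinom n2+\tbinom{d+1}2+r(\rho-1)-(m-1)k\\ &\qquad\le n^2+n-(m-1)(k+1-\rho_0)\ \le\ 0 .\end{aligned}$$
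Lemma 2 now gives (d), and Lemma 5 completes the proof. ∎

**Proof of Theorem 2, part 2.** By (K2), we may assume $J\ge3$ and $N\ge4$. We use induction on $N$, with $p=m=J$ and $\mathbf B=J^{\times(N-2)}$.

Lemma 3 handles every critical value that is not mixed. The exception $3^{\times3}$ at $4$ is never needed, since the only critical value of $3^{\times4}$ is $9$, with $k=3$ and $r=0$. So let $s$ be a mixed critical value.

*Case 1: $N=4$.* Here
$$D=J^2,\quad d=2J-2,\quad n=3J-3,\quad \rho_0=J,\quad k=\lfloor J^3/(4J-3)\rfloor .$$
The table lists all mixed critical values for $J\le13$. There are none for $J=3,4,10$.

| $J$ | 5 | 6 | 7 | 8 | 9 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|
| $k$ | 7 | 10 | 13 | 17 | 22 | 32 | 38 | 44 |
| $s$ | 36, 37 | 61, 62 | 96, 97 | 141, 142 | 199 | 357, 358 | 460, 461 | 582, 583 |
| $e$ | 5, 4 | 5, 4 | 13, 12 | 14, 13 | 2 | 14, 13 | 14, 13 | 31, 30 |

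Suppose $J\ge7$ and $J\ne9$. Then $J+n-e\le k+1$. For $J\le13$ this is read from the table. For $J\ge14$ it follows from $4J-4\le k+1$, which holds because $k=51$ at $J=14$ and $k+1>J^2/4\ge4J-4$ for $J\ge15$.

Also $k\le7J^2/25$, so $D-k\ge18J^2/25\ge6J-7=n+3m-4$. Hence Lemma 6 applies, and we take $j=0$.

Condition (d) then says that $(J,J,J-1)$ is $(k+1)$-independent. For $J\le13$ this follows from (K3), since $k+1<J^2/3$. For $J\ge14$,
$$k+1\le\frac{7J^2}{25}+1\le\frac{(J-1)^2}3\le\frac{(J-1)^3}{3J-5},$$
so it follows from (K2) for $(J-1)^{\times3}$ and Lemma 1. Lemma 5 gives regularity.

The pairs $(J,s)=(5,36)$ and $(6,61)$ are in (K3). There remain
$$(J,s)=(5,37),\ (6,62),\ (9,199),$$
with $r=2,2,1$. Triples of numbers below refer to these cases in order. We apply Lemma 4 with $q=2$ and no plain points.

*Loads.* Each light layer receives $e/2=2,2,1$ transfer points, and each heavy layer sends $3,4,8$. The light loads equal $J^3$, and the heavy loads exceed it by $2,3,6$.

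*Projections.* Each heavy layer has $5,7,15$ free points, and each light layer has $k$. All these numbers are at least $J$, so every frame projects onto $V\otimes U_1$ by (K1).

*Heavy frames.* For $J=5,6$, a heavy layer has exactly $\dim U_0$ transfer points. A change of basis of $U$ moves that many general vectors into $U_0$, so independence follows from the $(k+1)$-independence of $J^{\times3}$. For $J=9$, specialize all $23$ home points to $u\in U_0$, and use (K3) for $(9,9,7)$ together with Lemma 1.

*Light frames.* The $k$ tangent spaces and the $e/2$ spaces $x\otimes(\mathbb Cu_0+U_1)$ lie in $9,12,23$ general tangent spaces of $J^{\times3}$, one in each. By (K2) they are independent, and their span $S$ has dimension $97,166,553$. By (K3),
$$\dim(S+V\otimes U_1)\ge2J^2+h_{(J,J,J-2)}(k)\ge116,\ 184,\ 668 .$$
This leaves room for the remaining $10,14,15$ lines $x\otimes u_1$, which are therefore independent modulo $S$ by Lemma 1. So Lemma 4 applies.

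*Case 2: $N\ge5$.* Put $K=\lfloor(D-k-1)/d\rfloor$. We first note that
$$\text{(d) holds if $\mathbf B$ is $K$-independent and } k+1-j\le(p-1)K.\tag{5}$$
Indeed, split $V\otimes\mathbb C^{p-1}$ into $p-1$ copies of $V$ as in (3), with at most $K$ tangent spaces in each. Every copy has load at most $dK+k+1\le D$, and Lemma 1 applies.

Three formats are treated separately.

- For $4^{\times5}$, the only critical value is $64$, which is not mixed.
- For $3^{\times6}$, the value $56$ is in (K3), and $57$ is not mixed.
- For $3^{\times5}$, the value $22$ is in (K3). At $s=23$ we have $(D,d,k,r,e,t,K)=(27,6,7,2,2,1,3)$. Take $\rho=3$ and $j=2$. The format $3^{\times3}$ is $3$-independent, so (a), (b), (c) read $4\le8$, $28\ge27$, $27\le27$, and (5) gives (d).

For all other formats, we claim that
$$\Delta:=\frac{JD}L-\frac D{d+1}=J^{N-2}\cdot\frac{J-1}{L}\cdot\frac{d-1}{d+1}\ \ge\ J(N-1).$$
At $(J,N)=(5,5),(4,6),(3,7)$, the number $\Delta$ exceeds $20,34,26$, while $J(N-1)=20,20,18$. The ratio $\Delta/(J(N-1))$ increases with $J$. It also increases with $N$, by a factor of at least $J(N-1)/(N+1)>1$ at each step. This proves the claim.

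By induction, $\mathbf B$ is regular at every value, so $\rho_0=\lceil D/(d+1)\rceil$. The integer $k+1-\rho_0$ exceeds $\Delta-1$, and hence
$$k+1-\rho_0\ge J(N-1)\ge n.\tag{6}$$
Since $L\ge3J$, we also have $D-k\ge2k\ge2J(N-1)\ge n+3m-4$. So Lemma 6 applies, and we take its $\rho$.

From $dK\le D-k-1\le d\rho_0$ we get $K\le\rho_0\le k+1$. Then $(d+1)K\le D$, so $\mathbf B$ is $K$-independent. Take
$$j=\max\bigl(0,\ k+1-(p-1)K\bigr).$$
Condition (d) holds by (5). If $j=0$, condition (c) holds by Lemma 6. If $j>0$, we use $dK\ge D-k-d$, then (2) and (6), to get
$$dj+k+e+r\rho-D\le pd+r(\rho-1)-(m-1)k\le pd-(m-1)(k+1-\rho_0)\le0,$$
where the last step uses $pd=J(N-2)(m-1)$. This inequality also gives $j\le K$, so (c) holds. By Lemma 5, $J^{\times N}$ is regular at $s$, and the induction is complete. ∎
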